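# Instability of $K$-Means Clustering in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, $K$-means clustering withstands changes of $o(\sqrt n)$ of its $n$ samples, even when the population objective has infinitely many minimizers. We determine what becomes of this threshold when the dimension is proportional to $n$. For standard Gaussian data and every $K\ge2$, it falls to a bounded number of samples. The optimal partitions of two samples that differ in $b$ points are asymptotically independent if and only if $b\to\infty$, however slowly. Redrawing a single point reassigns a constant fraction of all the points, with probability bounded away from zero. The proof shows that any stable part of the solution must attain a Gaussian comparison bound for low-rank matrices, and that an average of clusterings cannot attain this bound unless it is negligible.

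## 1 Introduction

A clustering is often validated by perturbing the data, clustering again, and comparing the answers [1]. To interpret the comparison, one has to know how large a perturbation it takes to destroy a clustering that reflects nothing in the distribution. Rakhlin and Caponnetto [2] studied this question for the global minimizers of the $K$-means objective. Using their theorem on empirical risk minimization over Donsker classes [3], they proved that changing $o(\sqrt n)$ samples has a vanishing effect, whatever the number of population minimizers. Complete changes of the sample were analyzed by Ben-David et al. [4, 5] and by Shamir and Tishby [6]; see [7] for a survey. All of these results hold the distribution fixed while $n$ grows.

We consider data with about as many features as samples. Uniform convergence then says nothing about the optimal partition. For the standard Gaussian distribution, the basic example with infinitely many minimizers, we show that the transition occurs at a *bounded* number of changes. If $b\to\infty$ points are redrawn, the new optimal partition is asymptotically independent of the old one (Theorem 4.1). For instance, two samples that share all but $\log\log n$ points yield clusterings that agree no better than chance. The condition $b\to\infty$ is necessary (Proposition 5.2), but stability already fails for $b=1$ (Corollary 4.1).

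The closest results come from spin glass theory, where this phenomenon is called disorder chaos. Chatterjee [8] proved it at positive temperature, and Chen et al. [9] and Eldan [10] proved it for ground states of $p$-spin models. These theorems perturb a fraction of the disorder much larger than $1/n$. The scale $1/n$ was predicted for the Sherrington–Kirkpatrick model [11], and Subag [12] reached it for pure spherical models by analyzing critical points. In contrast, the top eigenvector of a Wigner matrix survives the resampling of a fraction $o(n^{-1/3})$ of the entries [13]. Viewed as a spin glass, $K$-means is a bipartite model with vector spins, to which these results do not apply.

Our proof compares two estimates. Section 3 bounds the correlation of the data with any centered low-rank matrix that has bounded rows. It extends Gordon's comparison [14] beyond rank one and sharpens it by the lifting device of Stojnic [15], a relative of Guerra's bound [16]. Section 4 shows that the average of the solution over small perturbations attains the unsharpened bound. This step is a rigorous form of a cavity computation [17]. The two estimates are compatible only if the average vanishes.

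## 2 Preliminaries

Fix $K\ge2$ and $\tau\in(0,1)$. Limits are taken along any sequence with $n\to\infty$ and $\tau\le m/n\le1/\tau$. The samples $Z_1,\dots,Z_n\in\mathbb R^m$ are independent standard Gaussian vectors and form the rows of a matrix $Z$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the operator and nuclear norms. The positive constants $A,c$ depend only on $K,\tau$ and may change from line to line. The $i$-th row of a matrix $X$ is $X_i$.

A partition $C=\{C_1,\dots,C_K\}$ of $\{1,\dots,n\}$ into nonempty clusters, with means $a_1,\dots,a_K$, has cost
$$W(C)=\frac1n\sum_k\sum_{i\in C_k}\|Z_i-a_k\|^2 .$$
Let $P_C$ project onto the vectors of $\mathbb R^n$ that are constant on clusters and have sum zero. With $\bar Z$ the sample mean, $nW(C)=\sum_i\|Z_i-\bar Z\|^2-\|P_CZ\|^2$. The optimal partition is almost surely unique, and we write $P=P(Z)$ for its projection. Put
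$$F(Z)=\tfrac12\max_C\|P_CZ\|^2,\qquad M=\nabla F=PZ .$$
Thus $M_i=a_k-\bar Z$ for $i\in C_k$. The function $F$ is convex and invariant under permutations of the samples and orthogonal maps of $\mathbb R^m$. All moments of $\|Z\|_{op}/\sqrt n$ are bounded, so $\mathbb E\langle Z,M\rangle=\mathbb E\|M\|^2\le An$.

We compare partitions by Pearson's coefficient. With $p_{kl}=|C_k\cap C'_l|/n$ and marginals $p_k,p'_l$,
$$\chi^2(C,C')=\sum_{k,l}\frac{(p_{kl}-p_kp'_l)^2}{p_kp'_l}=\langle P_C,P_{C'}\rangle .$$
It equals $K-1$ for identical partitions and $0$ for independent ones.

We use Gaussian concentration and the Gaussian Poincaré inequality freely. Let $g$ be standard Gaussian, let $w$ be a vector field, and set $\delta w=\langle g,w\rangle-\operatorname{tr}\nabla w$. For $f,w$ that are square integrable together with their gradients, integration by parts gives
$$\mathbb E\langle\nabla f,w\rangle=\mathbb E f\,\delta w,\qquad \mathbb E(\delta w)^2=\mathbb E\|w\|^2+\mathbb E\operatorname{tr}\big[(\nabla w)^2\big].\tag{1}$$

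Let $\hat f_\alpha$, $\alpha\in\mathbb N^{n\times m}$, be the coefficients of $f(Z)$ in the orthonormal Hermite basis. We write $|\alpha|$ for the total degree, $\alpha_i$ for the degree in row $i$, $\alpha^j$ for the degree in column $j$, and $\rho(\alpha)$ for the number of nonzero rows. Let $Z^\theta=Z\cos\theta+Z^*\sin\theta$, where $Z^*$ is an independent copy of $Z$. The operator $T_tf=\mathbb E[f(Z^\theta)\mid Z]$, with $\cos\theta=e^{-t}$, multiplies $\hat f_\alpha$ by $e^{-t|\alpha|}$.

We first check that optimal clusterings are not degenerate.

**Lemma 2.1.** *There is $\kappa=\kappa(K,\tau)>0$ such that the following event $\Omega$ has probability tending to one: $\|Z\|_{op}\le\sqrt n/\kappa$, every optimal cluster has at least $\kappa n$ points, and any two optimal centers are at least $\kappa$ apart.*

*Proof.* Splitting a set $E$ in two lowers $nW$ by the gain $\|Z^\top u\|^2$, where $u$ is a unit vector supported on $E$, constant on both parts, with sum zero. Any two optimal clusters form a split of their union with maximal gain. We claim that for each $p>0$ there is $c_p>0$ such that, with probability tending to one, every $E$ with $|E|\ge pn$ has a split with gain at least $m+c_pn$.

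Let $\Gamma$ be the Gram matrix of the points of $E$, centered at their mean, and let $\Gamma^\circ$ be its off-diagonal part. A nonconstant sign vector $\sigma$ gives a split with gain at least $\sigma^\top\Gamma\sigma/|E|$. Take the signs of a Gaussian vector with covariance $I+\Gamma^\circ/\|\Gamma^\circ\|_{op}$. The arcsine formula and $x\arcsin x\ge x^2$ give
$$\mathbb E_\sigma\,\sigma^\top\Gamma\sigma\ge\operatorname{tr}\Gamma+\frac2\pi\frac{\|\Gamma^\circ\|^2}{\|\Gamma^\circ\|_{op}}.$$
The following estimates hold for all $E$ with probability tending to one. We have $\|\Gamma^\circ\|_{op}\le An$. Centering changes the Gram matrix by a matrix of rank at most two and norm at most $An$, so $\operatorname{tr}\Gamma\ge|E|(m-o(n))$. By Chebyshev's inequality, at most $p^2n^2/4$ ordered pairs satisfy $|\langle Z_i,Z_j\rangle|\le p^2\sqrt m/8$. Hence $\|\Gamma^\circ\|^2\ge c'_pn^3$, which proves the claim.

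Now take the largest cluster and another cluster $C_k$ with $|C_k|<\kappa n$. By concentration and a union bound over sets of this size,
$$\|Z^\top u\|\le\frac{\|Z^\top\mathbf 1_{C_k}\|}{\sqrt{|C_k|}}+\sqrt{K\kappa}\,\|Z\|_{op}\le\sqrt m+A\sqrt{\kappa n\log(e/\kappa)} .$$
For small $\kappa$ this contradicts the claim with $p=1/K$. The claim with $p=\kappa$ then gives $n\|a_k-a_l\|^2\ge m$ for $k\ne l$. $\square$

Consequently, there is $R=R(K,\tau)$ such that
$$\|M_i\|\le R\ \text{ and }\ \|M\|_*\le R\sqrt n\ \text{ on }\Omega,\qquad \mathbb E\|M\|^2\mathbf 1_{\Omega^c}=o(n).\tag{2}$$
If $\mathcal E'$ is the space of vectors constant on the clusters of $C'$, then
$$\|P_C-P_{C'}\|^2=2\sum_k\operatorname{dist}(\mathbf 1_{C_k},\mathcal E')^2/|C_k| .\tag{3}$$

The next lemma bounds the Hermite degrees from above. Its first step is the rotation argument of Maurey and Pisier [18].

**Lemma 2.2.** *We have $\mathbb E\|P(Z)-P(Z^\theta)\|^2\le A\theta\sqrt n+o(1)$. For every integer $D\ge1$,*
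$$\sum_{|\alpha|>Dn}\|\hat P_\alpha\|^2\le\frac A{\sqrt D}+o(1),\qquad \sum_{\alpha_1>D}\alpha_1\hat F_\alpha^2\le\frac A{\sqrt D}+o(1).$$

*Proof.* The derivative of $g^\theta$ in $\theta$ is standard Gaussian and independent of $g^\theta$. For smooth convex $\Phi$ this gives
$$\mathbb E\|\nabla\Phi(g)-\nabla\Phi(g^\theta)\|\le\theta\,\mathbb E\|\nabla^2\Phi\|\le\theta\,\mathbb E\operatorname{tr}\nabla^2\Phi=\theta\,\mathbb E\langle g,\nabla\Phi\rangle .$$
By smoothing, the outer inequality also applies to $F$.

On $\Omega$ we have $\mathbf 1_{C_k}(i)=f_k(M_i)$ for a $(1/\kappa)$-Lipschitz function $f_k$. The vector $(f_k(M_i(Z^\theta)))_i$ is constant on the optimal clusters of $Z^\theta$. So (3) gives $\|P(Z)-P(Z^\theta)\|\le A\|M(Z)-M(Z^\theta)\|/\sqrt n$ on $\Omega$. As $P$ is bounded, the first claim follows. Its left side equals $2\sum_\alpha(1-\cos^{|\alpha|}\theta)\|\hat P_\alpha\|^2$, and $\theta=(Dn)^{-1/2}$ gives the second claim.

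Now rotate only the first row. By (2), the mean squared change of $M_1$ is at most $2R\theta\,\mathbb E\langle Z_1,M_1\rangle+o(1)\le A\theta+o(1)$. This change equals $2\sum_\alpha\alpha_1(1-\cos^{\alpha_1-1}\theta)\hat F_\alpha^2$. Take $\theta=D^{-1/2}$. $\square$

## 3 A Uniform Bound for Low-Rank Matrices

**Definition 3.1.** *For a probability measure $\mu$ on a Euclidean space, let $\operatorname{mc}(\mu)$ be the maximum of $\mathbb E\langle Y,g\rangle$ over couplings of $Y\sim\mu$ with a standard Gaussian $g$. For an $n\times m$ matrix $X$, let $\mu_X$ be the empirical measure of its rows, and put*
$$B(X)=n\operatorname{mc}(\mu_X)+\sqrt m\,\|X\|_* .$$
*Let $\mathcal X_r$ be the class of $n\times m$ matrices of rank at most $r$ whose rows have norm at most $R$ and sum to zero.*

Mixing couplings shows that $\operatorname{mc}$ is concave. The Cauchy–Schwarz inequality gives $\operatorname{mc}(\mu_X)\le\|X\|_*/\sqrt n$ and $\operatorname{mc}(\mathcal N(0,\Sigma))=\operatorname{tr}\Sigma^{1/2}$. If $\mu,\nu$ are supported on a common subspace of dimension $q$, then
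$$|\operatorname{mc}(\mu)-\operatorname{mc}(\nu)|\le\sqrt q\,W_2(\mu,\nu),\tag{4}$$
where $W_2$ is the Wasserstein distance.

We will show that $\langle X,Z\rangle$ stays strictly below $B(X)$ on $\mathcal X_r$, unless $X$ is small. For rank greater than one, the usual comparison fails because overlap matrices need not be symmetric. Panchenko [19] proved that a suitable perturbation makes them symmetric, and Mourrat [20] used such synchronization to bound nonconvex models. The following elementary lemma is enough for our purpose.

**Lemma 3.1.** *Let $v_i$ be finitely many points of the unit ball, with weights $\omega_i>0$. Let $J$ be antisymmetric with $\|J\|_{op}\le1$, and let $s>0$. Given a standard Gaussian $g$, draw $v,v'$ independently with probabilities proportional to $\omega_ie^{s\langle g,v_i\rangle}$. Then $\mathbb E|\langle v,Jv'\rangle|\le e^2/\sqrt s$.*

*Proof.* We may assume $s\ge1$. Let $\bar v$ and $\Gamma$ be the mean and covariance of $v$ given $g$. The function $\Lambda=s^{-1}\log\sum_i\omega_ie^{s\langle g,v_i\rangle}$ is 1-Lipschitz, so $\phi=e^{\Lambda-\mathbb E\Lambda}$ satisfies $\mathbb E\phi^{\pm2}\le e^2$. The field $w=\phi J\bar v$ has $\nabla w=\phi J(s\Gamma+\bar v\bar v^\top)$. Since $J^\top=-J$,
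$$-\operatorname{tr}\big[(\nabla w)^2\big]=\phi^2\big(s^2\operatorname{tr}(J\Gamma J^\top\Gamma)+2s\,\bar v^\top J\Gamma J^\top\bar v\big).$$
Both terms in parentheses are nonnegative, and with $s$ replaced by $1$ their sum is $\mathbb E[\langle v,Jv'\rangle^2\mid g]$. The left side of the second identity in (1) is nonnegative, so
$$s\,\mathbb E\phi^2\langle v,Jv'\rangle^2\le\mathbb E\|w\|^2\le e^2 .$$
Apply the Cauchy–Schwarz inequality with $\mathbb E\phi^{-2}\le e^2$. $\square$

**Lemma 3.2.** *Fix $r$. Let $\mathcal U,\mathcal V$ be finite sets of $n\times r$ and $m\times r$ matrices with orthonormal columns, and let $S$ be diagonal and nonnegative with $\|S\|\le R\sqrt n$. For $\ell\le L$, let $Z^\ell,g^\ell,H^\ell,G^\ell$ be independent standard Gaussian arrays of the appropriate sizes. If $\log(L|\mathcal U||\mathcal V|)=O(n\log n)$, then*
$$\mathbb E\max_{\ell,U,V}\big(\langle USV^\top,Z^\ell\rangle+\|S\|g^\ell\big)\le\mathbb E\max_{\ell,U,V}\big(\langle US,H^\ell\rangle+\langle VS,G^\ell\rangle\big)+o(n).$$

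*Proof.* Assume $S\ne0$, and call the two processes $\xi$ and $\zeta$. Their variances agree, and the difference of their covariances is
$$\Delta=\mathbf 1_{\ell=\ell'}\,\big\langle I-U^\top U',\ S(I-V^\top V')S\big\rangle .$$
Both matrices have positive semidefinite symmetric parts. Hence $\Delta\ge-2\sqrt r\,\|\Theta\|$, where $\Theta$ is the antisymmetric part of $\mathbf 1_{\ell=\ell'}(VS)^\top(V'S)$.

Let $\psi(u)=\beta^{-1}\mathbb E\log\sum\exp\big(\beta\sqrt u\,\xi+\beta\sqrt{1-u}\,\zeta\big)$. Gaussian interpolation gives $\psi'(u)=-\frac\beta2\mathbb E\Delta$, with the two indices drawn independently from the corresponding Gibbs measure.

Condition on everything except $(G^\ell)$. Lemma 3.1 then applies to the unit vectors $v=e_\ell\otimes VS/\|S\|$, with $s=\beta\sqrt{1-u}\,\|S\|$. Each entry of $\Theta$ has the form $\frac12\|S\|^2\langle v,Jv'\rangle$ for an admissible $J$. Therefore $\psi'(u)\le A_r\beta^{1/2}\|S\|^{3/2}(1-u)^{-1/4}$, where $A_r$ depends on $r$. Integrating,
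$$\mathbb E\max\xi\le\psi(1)\le\mathbb E\max\zeta+O\big(\beta^{-1}n\log n+\beta^{1/2}n^{3/4}\big).$$
Take $\beta=n^{1/6}$. $\square$

For a scalar standard Gaussian $g$, put $d(s)=\mathbb E(s|g|/2-R)_+^2$. This function is increasing, locally Lipschitz, and positive for $s>0$.

**Proposition 3.1.** *There are $\gamma_0,A>0$, independent of $r$, such that for every fixed $r$ and $\gamma\in(0,\gamma_0]$,*
$$\mathbb E\sup_{X\in\mathcal X_r}\Big[\langle X,Z\rangle-B(X)+\frac{\gamma n}{12}\,d\big(\|X\|_{op}/\sqrt n\big)\Big]\le A\gamma^2n+o(n).$$

*Proof.* First fix $X\in\mathcal X_r$, with singular value decomposition $U_0SV_0^\top$, and put $\sigma^2=\|S\|^2/n$. Let $\mathfrak m$ be the expected maximum of $\langle\cdot,Z\rangle$ over the orbit of $X$ under row permutations and orthogonal maps of $\mathbb R^m$.

Apply Lemma 3.2 with $\mathcal U$ the row permutations of $U_0$, with $\mathcal V$ a $(1/n)$-net of all orthonormal frames, and with $L=\lceil e^{\gamma^2\sigma^2n/2}\rceil$. On the left, choose $\ell$ to maximize $g^\ell$ and use $\mathbb E\max_\ell g^\ell\ge\sqrt{2\log L}-O(1)$. On the right, bound the maximum over $\ell$ by an exponential moment. This yields
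$$\mathfrak m\le\frac1\gamma\log\mathbb Ee^{\gamma\max_U\langle US,H\rangle}+\frac1\gamma\log\mathbb Ee^{\gamma\sum_kS_{kk}\|Ge_k\|}-\frac{\gamma\sigma^2n}2+o(n).\tag{5}$$

Let $g$ be standard Gaussian in $\mathbb R^m$ and $0\le y\le\sqrt m$. Using $\|g\|\le\|g\|^2/(2x)+x/2$ with $x=\sqrt m+y/2$, we obtain
$$\log\mathbb Ee^{y\|g\|}\le\frac{yx}2-\frac m2\log\Big(1-\frac yx\Big)\le y\sqrt m+\frac{y^2}4+\frac{y^3}{\sqrt m}.$$
So the second term in (5) is at most $\sqrt m\|X\|_*+\gamma\sigma^2n/4+A\gamma^2n$.

Let $Y_i\in\mathbb R^r$ be the rows of $U_0S$, and let $h$ be standard Gaussian in $\mathbb R^r$. By Brenier's theorem [21] and Kantorovich duality, there is a function $\varphi(x)=\max_i(\langle x,Y_i\rangle-\beta_i)$ such that $\nabla\varphi(h)$ has the empirical law of the $Y_i$ and $\operatorname{mc}(\mu_X)=\mathbb E\varphi(h)+\frac1n\sum_i\beta_i$. Then $\max_U\langle US,H\rangle\le\sum_i\varphi(H_i)+\sum_i\beta_i$. Since $\varphi$ is $R$-Lipschitz, concentration and Taylor's formula bound the first term in (5) by
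$$n\operatorname{mc}(\mu_X)+\frac{\gamma n}2\operatorname{Var}\varphi+A\gamma^2n .$$
Altogether,
$$\mathfrak m\le B(X)-\frac{\gamma n}2\Big(\frac{\sigma^2}2-\operatorname{Var}\varphi\Big)+A\gamma^2n+o(n).\tag{6}$$

Let $\varphi_k$ be the Hermite component of $\varphi$ of degree $k$. The rows of $X$ sum to zero, so $\varphi_1=0$. Also $\sigma^2=\mathbb E\|\nabla\varphi\|^2=\sum_kk\,\mathbb E\varphi_k^2$. Thus
$$\frac{\sigma^2}2-\operatorname{Var}\varphi=\sum_{k\ge3}\Big(\frac k2-1\Big)\mathbb E\varphi_k^2\ge\frac16\,\mathbb E\|\nabla\varphi-\nabla\varphi_2\|^2 .$$
Put $s=\|X\|_{op}/\sqrt n$. Some coordinate of $\nabla\varphi$ has second moment $s^2$ and is bounded by $R$. The same coordinate of $\nabla\varphi_2$ is a centered Gaussian. If its standard deviation is at most $s/2$, the mean squared difference of the two is at least $s^2/4\ge d(s)$. Otherwise it is at least $d(s)$ by boundedness. With (6), this proves the assertion for one orbit.

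The probability measures on a ball of $\mathbb R^r$ are compact in $W_2$. Hence, for each $\varepsilon>0$, a number of orbits independent of $n$ covers $\mathcal X_r$ to within $\varepsilon\sqrt n$. Moving by this distance changes the bracket by at most $A\varepsilon\sqrt{rn}\,(\|Z\|_{op}+\sqrt n)$. The maximum over each orbit is $R\sqrt n$-Lipschitz in $Z$, so it lies within $O(\sqrt n)$ of its mean in $L^1$. Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

## 4 Convexity of $F$ and Instability

The gradient of a convex function is optimally coupled to its argument. We need an approximate version of this fact for a projected gradient. We use Talagrand's inequality [22], which states that $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$ for every probability measure $\nu$.

**Lemma 4.1.** *Let $g$ be standard Gaussian, and let $f=\nabla\Phi$ be square integrable, with $\Phi$ convex. Let $Q$ be an orthogonal projection of rank $q$, and let $\nu$ be the law of $Qf(g)$. For $0<\eta<1$,*
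$$\mathbb E\langle Qf(g),g\rangle\ge\sqrt{1-\eta^2}\,\operatorname{mc}(\nu)-\big(2q\log(1/\eta)\,\mathbb E\|(I-Q)f(g)\|^2\big)^{1/2}.$$

*Proof.* Couple $g$ with a standard Gaussian $h$ on the range of $Q$ so that $\mathbb E\langle Qf(g),h\rangle=\operatorname{mc}(\nu)$. Put $h'=\sqrt{1-\eta^2}\,h+\eta h^*$, with $h^*$ an independent copy of $h$, and put $y=(I-Q)g$. The mutual information of $y$ and $h'$ is at most that of $h$ and $h'$, which is $q\log(1/\eta)$.

Apply Talagrand's inequality conditionally on $h'$. It gives a standard Gaussian $y'$ on the kernel of $Q$, independent of $h'$, with $\mathbb E\|y-y'\|^2\le2q\log(1/\eta)$. Then $g'=h'+y'$ is standard Gaussian, and convexity gives
$$\mathbb E\langle f(g),g'-g\rangle\le\mathbb E\Phi(g')-\mathbb E\Phi(g)=0 .$$
Separate the two components and apply the Cauchy–Schwarz inequality to the second. $\square$

We can now show that the solution has no part that survives noise of variance much larger than $1/n$.

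**Proposition 4.1.** *If $nt\to\infty$, then $\mathbb E\|T_tM\|^2=o(n)$.*

*Proof.* Let $N=T_t(M\mathbf 1_\Omega)$. By (2), $\mathbb E\|T_tM-N\|^2=o(n)$, the rows of $N$ are bounded by $R$ and sum to zero, and $\|N\|_*\le R\sqrt n$. The map $Z\mapsto N$ is Lipschitz and equivariant under the symmetries of $F$. Since $ke^{-2tk}\le1/t$,
$$\mathbb E\|\nabla N\|^2\le R^2n/t=o(n^2).\tag{7}$$

*Step 1: truncation.* Fix $\eta\in(0,1/2]$. The singular values of $N/\sqrt n$ sum to at most $R$. Consider the disjoint intervals $(\eta\lambda,\lambda/\eta]$ with $\lambda=\eta^{2p}$, $1\le p\le\lceil R/\eta\rceil$. For one of them, the expected sum of the singular values in the interval is at most $\eta$. Fix that $\lambda$. It is bounded below in terms of $\eta$.

Let $\psi$ equal $0$ on $[0,\lambda/2]$, equal $1$ on $[\lambda,\infty)$, and be linear in between. Define
$$\Pi_L=\psi\big(\sqrt{NN^\top/n}\big),\qquad\Pi_R=\psi\big(\sqrt{N^\top N/n}\big),\qquad X=N\,\psi\big(\tfrac12\sqrt{N^\top N/n}\big).$$
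Then $\Pi_LX=X=X\Pi_R$. The common rank $q$ of $\Pi_L$ and $\Pi_R$ is at most some $r=r(\eta)$, and $X\in\mathcal X_r$. Put $\varepsilon^2=\mathbb E\|N-X\|^2/n$. The choice of $\lambda$ gives
$$\mathbb Eq\le(2+R)\eta/\lambda,\qquad\varepsilon^2\le(2+R)\eta\lambda,\qquad\text{so}\qquad\varepsilon\sqrt{\mathbb Eq}\le A\eta.\tag{8}$$

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Apply this to the symmetric dilation of $N/\sqrt n$, with the even extension of $\psi$ and the odd extension of $s\psi(s/2)$. By (7),
$$\mathbb E\|\nabla X\|^2=o(n^2),\qquad\mathbb E\|\nabla\Pi_L\|^2+\mathbb E\|\nabla\Pi_R\|^2=o(n).\tag{9}$$

*Step 2: separating rows from columns.* Write $\partial_{ij}=\partial/\partial Z_{ij}$. Differentiating $X=\Pi_LX$ gives
$$(I-\Pi_L)(\partial_{ij}X)(I-\Pi_R)=(\partial_{ij}\Pi_L)X(I-\Pi_R)=0 .$$
Since $\mathbb E\langle X,Z\rangle=\mathbb E\sum_{ij}\partial_{ij}X_{ij}$, it follows that
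$$\mathbb E\langle X,Z\rangle=\mathbb E\sum_{ij}\big((\partial_{ij}X)\Pi_R\big)_{ij}+\mathbb E\sum_{ij}\big(\Pi_L\partial_{ij}X\big)_{ij}-\mathbb E\sum_{ij}\big(\Pi_L(\partial_{ij}X)\Pi_R\big)_{ij}.\tag{10}$$
The last sum is at most $\|\Pi_L\|\|\Pi_R\|\|\nabla X\|\le r\|\nabla X\|$ in absolute value. Its expectation is therefore $o(n)$.

*Step 3: the row term.* By (1) and exchangeability, the first term of (10) equals $n\,\mathbb E\langle X_1,\delta_1\Pi_R\rangle$. Here $\delta_1$ acts in the variable $Z_1$ on each row of $\Pi_R$.

Fix an integer $k$, and obtain $Z'$ from $Z$ by redrawing rows $1,\dots,k$. Let $\Pi'=\Pi_R(Z')$, and let $Q$ project onto its range. By (9) and symmetry, $\mathbb E\|\nabla_{Z_1}\Pi_R\|^2=o(1)$. The Poincaré inequality then gives $\mathbb E\|\Pi_R-\Pi'\|^2=o(1)$. As $\delta_1\Pi'=\Pi'Z_1$, identity (1) yields
$$\mathbb E\|\delta_1\Pi_R-\Pi'Z_1\|^2\le\mathbb E\|\Pi_R-\Pi'\|^2+\mathbb E\|\nabla_{Z_1}\Pi_R\|^2=o(1).$$
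For $l\le k$ we have $\Pi_RX_l=X_l$ and $\mathbb E\|X_l\|^4\le A$. Hence $\Pi'X_l-X_l$ and $(I-Q)X_l$ tend to zero in $L^2$. Since $\mathbb E\|QZ_1\|^2=\mathbb Eq\le r$,
$$\mathbb E\langle X_1,\delta_1\Pi_R\rangle=\mathbb E\langle X_1,QZ_1\rangle+o(1).\tag{11}$$

Given $Z'$, the vectors $Z_1,\dots,Z_k$ are independent and standard Gaussian. Put
$$f(z)=\mathbb E\big[(T_tM)_1\mid Z_1=z,\ Z'\big].$$
This is the gradient of a convex function, because $T_tM=e^t\nabla T_tF$. By symmetry, $f(Z_l)=\mathbb E[(T_tM)_l\mid Z_l,Z']$ for all $l\le k$. Also $\mathbb E\|\nabla_{Z_2}N_1\|^2=o(1)$ by (7). The Poincaré inequality therefore gives $N_l-f(Z_l)\to0$ in $L^2$. It follows that $X_l-Qf(Z_l)$ and $(I-Q)f(Z_l)$ both have $L^2$ norm at most $\varepsilon+o(1)$.

Let $\nu$ be the law of $Qf(Z_1)$ given $Z'$. Apply Lemma 4.1 conditionally on $Z'$, then the Cauchy–Schwarz inequality and (8):
$$\mathbb E\langle X_1,QZ_1\rangle\ge\sqrt{1-\eta^2}\,\mathbb E\operatorname{mc}(\nu)-A\eta\sqrt{\log(1/\eta)}-o(1).\tag{12}$$

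Let $\nu_k$ and $\mu_k$ be the empirical measures of $(Qf(Z_l))_{l\le k}$ and $(X_l)_{l\le k}$. They lie in a common subspace whose expected dimension is at most $2\mathbb Eq$. Concavity, (4) and (8) give
$$\mathbb E\operatorname{mc}(\nu)\ge\mathbb E\operatorname{mc}(\nu_k)\ge\mathbb E\operatorname{mc}(\mu_k)-A\eta-o(1).\tag{13}$$
Given $\mu_X$, the rows $X_1,\dots,X_k$ are a uniform sample without replacement from a set in an $r$-dimensional ball of radius $R$. So $\mathbb EW_2(\mu_k,\mu_X)\to0$ as $n\to\infty$ and then $k\to\infty$. Since $\operatorname{mc}(\mu_X)\le R$, (11)–(13) bound the first term of (10) from below by
$$n\,\mathbb E\operatorname{mc}(\mu_X)-An\eta\sqrt{\log(1/\eta)}-o(n).$$

*Step 4: the column term.* The proof of (11)–(13) used only exchangeability, convexity, the $L^2$ estimates above, and a fourth moment bound. It applies equally to the $m$ columns, with $\Pi_L$ in place of $\Pi_R$.

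Indeed, by orthogonal equivariance we may represent $X$ as $USV^\top$, where $V$ is a uniform orthonormal $m\times r$ frame independent of $US$. Columns thus have bounded fourth moments. Write $V=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. Then, given $US$, the first $k$ columns of $X$ are within $o(1)$ in $L^2$ of independent draws from $\mathcal N(0,XX^\top/m)$. The value of $\operatorname{mc}$ at this measure is $\|X\|_*/\sqrt m$. Letting $n\to\infty$ and then $k\to\infty$, we bound the second term of (10) from below by
$$\sqrt m\,\mathbb E\|X\|_*-An\eta\sqrt{\log(1/\eta)}-o(n).$$

*Step 5: conclusion.* We have shown that
$$\mathbb E\langle X,Z\rangle\ge\mathbb EB(X)-An\eta\sqrt{\log(1/\eta)}-o(n).$$
Proposition 3.1 now gives
$$\frac\gamma{12}\,\mathbb E\,d\big(\|X\|_{op}/\sqrt n\big)\le A\gamma^2+A\eta\sqrt{\log(1/\eta)}+o(1).$$
Note that $\|N-X\|_{op}\le2\eta\sqrt n$. Let $n\to\infty$, then $\eta\to0$, then $\gamma\to0$. We find that $\|N\|_{op}/\sqrt n\to0$ in probability. As $\|N\|^2\le\|N\|_{op}\|N\|_*$ and $\|N\|_*\le R\sqrt n$, it follows that $\mathbb E\|N\|^2=o(n)$. $\square$

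It remains to pass from noise to replaced samples, and from $M$ to the partition.

**Theorem 4.1.** *Obtain $Z'$ from $Z$ by redrawing $b$ of its rows, chosen independently of the data. Let $C$ and $C'$ minimize the $K$-means objective on $Z$ and $Z'$. If $b\to\infty$, then*
$$\mathbb E\chi^2(C,C')\to0 .$$

*Proof.* We may fix the set $I$ of shared rows. The two samples are independent and identically distributed given $Z_I$, so
$$\mathbb E\chi^2(C,C')=\mathbb E\big\|\mathbb E[P\mid Z_I]\big\|^2.\tag{14}$$
This is nonincreasing in $b$, and we may assume $b=o(n)$. Put $\tilde F=\mathbb E[F\mid Z_I]$ and $\tilde P=\mathbb E[P_{II}\mid Z_I]$, where $P_{II}$ is the principal submatrix on $I$. On $\Omega$, the entries of $P$ are at most $1/(\kappa n)$ in absolute value. So it suffices to prove $\mathbb E\|\tilde P\|^2\to0$.

We first treat $\tilde F$. Its Hermite expansion retains the indices $\alpha$ whose nonzero rows lie in $I$. Averaging over $I$, by symmetry,
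$$\mathbb E\|\nabla\tilde F\|^2\le\sum_\alpha|\alpha|\,e^{-b\rho(\alpha)/n}\hat F_\alpha^2 .$$
Fix $D$. The terms with $|\alpha|\le2D\rho(\alpha)$ sum to at most $\mathbb E\|T_tM\|^2$ with $t=b/(4Dn)$. This is $o(n)$ by Proposition 4.1. Every other term has $|\alpha|\le2\sum_i\alpha_i\mathbf 1_{\alpha_i>D}$. By Lemma 2.2, these terms sum to at most $An/\sqrt D+o(n)$. As $D$ is arbitrary,
$$\mathbb E\|\nabla\tilde F\|^2=o(n).\tag{15}$$

Next, let $v$ be supported on $I$. Keeping the optimal partition of $Z$ while changing column $j$ gives
$$F(Z+ve_j^\top)+F(Z-ve_j^\top)-2F(Z)\ge v^\top Pv .$$
Let $T^{(j)}$ denote $T_1$ acting on column $j$ alone, and let $\nabla_j$ be the gradient in that column. Averaging the last inequality shows that $\nabla_j^2T^{(j)}\tilde F\succeq e^{-2}\,T^{(j)}\tilde P\succeq0$. Since $e^4k(k-1)e^{-2k}\le k$ for integers $k\ge0$,
$$\mathbb E\|T^{(j)}\tilde P\|^2\le e^4\,\mathbb E\|\nabla_j^2T^{(j)}\tilde F\|^2\le\mathbb E\|\nabla_j\tilde F\|^2 .$$
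Average over $j$, using $\frac1m\sum_je^{-2\alpha^j}\ge e^{-2|\alpha|/m}$. By (15), the Hermite components of $\tilde P$ of degree at most $Dn$ have total squared norm $o(1)$. By Lemma 2.2, the others have total squared norm at most $A/\sqrt D+o(1)$. Let $D\to\infty$. $\square$

**Corollary 4.1.** *Let $b=1$. There is $c>0$ such that, for all large $n$, with probability at least $c$ the partitions $C$ and $C'$ disagree on at least $cn$ points under every matching of their clusters.*

*Proof.* Let $e_b=\mathbb E\|P_C-P_{C'}\|^2=2(K-1)-2\mathbb E\chi^2$ when $b$ rows are redrawn. The triangle inequality gives $e_b\le b^2e_1$. If $e_1\to0$ along some sequence, then $e_b\to0$ for a slowly growing $b$, contradicting Theorem 4.1. So $e_1$ is bounded below.

On $\Omega$, (3) bounds $\|P_C-P_{C'}\|^2$ by $4/\kappa$ times the fraction of disagreements under the best matching. This fraction lies in $[0,1]$ and has expectation bounded below, which gives the claim. $\square$

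Two further consequences concern added noise and data with two components. The second uses a standard second moment computation, as in [23].

**Corollary 4.2.** *(i) Let $C,C'$ be optimal for $Z$ and $Z+\sigma Z^*$. Then $\mathbb E\chi^2\to K-1$ if $\sigma\sqrt n\to0$, and $\mathbb E\chi^2\to0$ if $\sigma\sqrt n\to\infty$.*

*(ii) Theorem 4.1 also holds for samples from $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, provided $\limsup n\|\mu\|^4/m<1$.*

*Proof.* (i) The matrix $Z+\sigma Z^*$ is a multiple of $Z^\theta$ with $\tan\theta=\sigma$. The first claim follows from Lemma 2.2. For the second, $|\alpha|\ge\rho(\alpha)$ gives $\mathbb E\chi^2\le\sum_\alpha(\cos\theta)^{\rho(\alpha)}\|\hat P_\alpha\|^2$. The right side is the value of $\mathbb E\chi^2$ when each row is redrawn with probability $1-\cos\theta$. The number of redrawn rows tends to infinity in probability, so Theorem 4.1 and monotonicity in $b$ apply.

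(ii) By (14), assume $b=o(n)$. Since $\chi^2$ is invariant under rotations of the data, we may give $\mu$ a uniformly random direction. Let $\mu'$ be an independent copy. The likelihood ratio of all $n+b$ points against the standard Gaussian has second moment
$$\mathbb E\cosh^{n+b}\langle\mu,\mu'\rangle\le\mathbb Ee^{(n+b)\langle\mu,\mu'\rangle^2/2}\le\big(1-(n+b)\|\mu\|^4/m\big)^{-1/2}.$$
This is bounded, so the Cauchy–Schwarz inequality transfers Theorem 4.1. $\square$

## 5 Instability of the Centers

The centers are as unstable as the partition. Let $a_k$ and $a'_l$ be the optimal centers for $Z$ and $Z'$, where $b=o(n)$ rows have been redrawn.

**Proposition 5.1.** *If $\mathbb E\chi^2(C,C')\to0$, and in particular if $b\to\infty$, then*
$$\max_{k,l}\big|\langle a_k-\bar Z,\ a'_l-\bar Z'\rangle\big|\to0\quad\text{in probability.}$$
*With probability tending to one, some $a_k$ is then at distance at least $\kappa/3$ from every $a'_l$.*

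*Proof.* Since $M^\top M=Z^\top PZ$, conditional independence gives
$$\mathbb E\sum_{k,l}|C_k||C'_l|\,\langle a_k-\bar Z,a'_l-\bar Z'\rangle^2=\mathbb E\big\|\mathbb E[Z^\top PZ\mid Z_I]\big\|^2 .$$
Replacing $P$ by $P_{II}$ changes the conditional expectation by $o(n)$ in $L^2$ and turns it into $Z_I^\top\tilde PZ_I$. The matrix $\tilde P$ is bounded and tends to zero in $L^2$ by (14). Hence the right side is $o(n^2)$, and Lemma 2.1 gives the first claim. For the second, note that some $\|a_k-\bar Z\|$ is at least $\kappa/2$ on $\Omega$, while $\mathbb E\|\bar Z-\bar Z'\|^2=2bm/n^2\to0$. $\square$

The centers also show that Theorem 4.1 is sharp, because boundedly many fresh points cannot produce arbitrarily many orthogonal solutions. Chatterjee and Ray [24] prove compactness statements of this kind for other random optimization problems.

**Proposition 5.2.** *For each fixed $b$, $\liminf\mathbb E\chi^2(C,C')>0$. Thus $\mathbb E\chi^2(C,C')\to0$ if and only if $b\to\infty$.*

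*Proof.* Suppose that $\mathbb E\chi^2\to0$ along a subsequence. Let $y^0,\dots,y^k$ be independent draws of the $b$ changing rows. Put
$$\Phi(y)=F(y,Z_I)-\mathbb E[F\mid Z_I],\qquad v_l=\nabla\Phi(y^l),\qquad u_l=\langle v_l,y^l\rangle-\Phi(y^l).$$
Convexity gives $\Phi(y^0)\ge\langle v_l,y^0\rangle-u_l$ for $l\ge1$. Averaging over $y^0$ shows that $u_l\ge0$. Also $\mathbb Eu_l=b\,\mathbb E\langle M_1,Z_1\rangle\le Ab$.

Call $l\ge1$ good if $\|v_l\|\ge\kappa/2$ and $u_l\le4Ab/\kappa$. On $\Omega$, at least $\kappa n$ rows of $M$ have norm at least $\kappa/2$. By exchangeability and Markov's inequality, each $l$ is good with probability at least $\kappa/2$ for large $n$. So with probability at least $\kappa/4$, at least $\kappa k/4$ indices are good.

The rows of $v_l$ are among the centered optimal centers of the sample $(y^l,Z_I)$. By Proposition 5.1, the good $v_l$ are pairwise at least $\kappa/2$ apart with probability tending to one. On an event of positive probability, Sudakov's minoration therefore gives
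$$0=\mathbb E_{y^0}\Phi(y^0)\ge\mathbb E_{y^0}\max_{l\text{ good}}\langle v_l,y^0\rangle-\frac{4Ab}\kappa\ge c\sqrt{\log(\kappa k/4)}-\frac{4Ab}\kappa .$$
This is false for a large fixed $k$. $\square$

## 6 Conclusions

We located the transition to instability for $K$-means on Gaussian data whose dimension is proportional to the sample size. One changed point can alter the optimal clustering substantially, and any growing number of changes erases it. In fixed dimension, agreement between almost identical samples is automatic and says nothing about the distribution [2]. In our setting such agreement is evidence against structureless data, however close the overlap is to one, as long as the number of changed points grows.

The results concern exact minimizers and isotropic Gaussian noise, and the proof gives no rate in $b$. It remains open to find that rate, to treat general covariances, and to describe which part of the solution survives when the data contain a detectable signal.
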